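# A Telescoping Proof of the Q-Function Error Bound for Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the error bound of Yan, Wang, Li, and Liu for approximate policy iteration on deterministic discrete-time systems with discount factor in $(0,1]$. The setting is theirs. The optimal cost at the next state is at most $\lambda$ times the utility, and the initial Q-function is at most a finite multiple of the optimal one. Each iterate lies between a fixed multiple of the optimal Q-function and $\bar\epsilon$ times the Bellman update of its predecessor. Along one optimal trajectory, these conditions become scalar inequalities, and a single telescoping sum gives the bound in a slightly stronger form. If $\bar\epsilon<1+1/\lambda$, the iterates approach the known finite neighborhood of the optimal Q-function geometrically. Finally, an undiscounted example attains the stronger bound. It also shows that the iterates need not have a limit and that the initial multiple must be finite.**

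***Index Terms*—Adaptive dynamic programming (ADP), error bound, optimal trajectory, policy iteration, Q-function.**

## I. Introduction

Dynamic programming reduces an optimal control problem to the Bellman equation [1], which can seldom be solved exactly for a nonlinear system. Adaptive dynamic programming (ADP) therefore iterates on approximations of the value function or of the Q-function. Every iteration introduces an error, and one needs to know how these errors accumulate. Sup-norm contraction estimates deteriorate as the discount factor tends to one, so errors in control problems are often measured relative to the cost.

Relative error bounds have been studied by several authors. Lincoln and Rantzer [2] and Rantzer [3] analyzed value iteration when the optimal cost is bounded by a multiple of the stage cost. Grüne and Rantzer [4] applied relaxed dynamic programming to receding horizon control. Liu and Wei [5] and Liu *et al.* [6] bounded the effect of approximation errors on iterative state value functions. Heydari [7] enclosed approximate value iteration between two exact iterations with modified stage costs. Yan *et al.* [8, Th. 2] obtained the error bound for policy iteration with Q-functions, which is the subject of this paper. Their proof, the only one known to us, adapts the induction of [2] and [3]. A formula for the bound is proposed in advance, and both the first step and the induction step are verified by adding a nonnegative term with a specially chosen multiplier.

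Another line of work compares the iterates with the optimal policy. Munos [9] propagated additive errors through the transition operator of that policy. Bertsekas [10] obtained a linear rate for value iteration in finite-state models from a weighted norm in which the mapping of an optimal policy is contractive. Closest to our argument, Granzotto *et al.* [11, Th. 2] bounded the error of exact undiscounted policy iteration after $i$ iterations by the initial error at the $i$th point of an optimal trajectory.

In this paper, we use this comparison to prove the theorem of [8]. The comparison itself is not new, nor is the Lyapunov argument by which the optimal cost decays along an optimal trajectory. Our contribution is to observe that, for relative errors, they reduce the whole theorem to one telescoping sum. No multiplier is needed, no formula has to be guessed, and no lemma of [8] is used. We take the initial cost ratio to be finite and read the limit in [8] as a pair of upper and lower limits. Examples show that both readings are necessary.

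Section II fixes the problem and the notation. Section III states and proves the error bound. Section IV examines its sharpness, and Section V concludes the paper.

## II. Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k),\qquad k=0,1,2,\ldots \tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, a utility function $U\ge0$, and a discount factor $0<\gamma\le1$. The Q-function of a feedback policy $\mu$ is
$$Q^\mu(x_0,u_0)=\sum_{k=0}^\infty\gamma^kU(x_k,u_k),\qquad u_k=\mu(x_k)\ \text{ for }k\ge1 .$$
A policy is called admissible if it is continuous, vanishes at the origin, stabilizes (1), and has finite cost. For a pair $z=(x,u)$, define the Bellman update
$$(TQ)(z)=U(z)+\gamma\inf_vQ(f(z),v).$$

As in [8, Sec. II], the optimal Q-function $Q^*\ge0$ is finite and satisfies $Q^*=TQ^*$, and an optimal policy $\mu^*(x)\in\arg\min_uQ^*(x,u)$ exists. We call
$$z^+=\bigl(f(z),\mu^*(f(z))\bigr)$$
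the optimal successor of $z$. Then
$$Q^*(z)=U(z)+\gamma Q^*(z^+), \tag{2}$$
and, since an infimum is at most any one of its values, every function $Q$ satisfies
$$(TQ)(z)\le U(z)+\gamma Q(z^+). \tag{3}$$

Inequalities between functions are understood pointwise on a set $Z$ of state-action pairs that contains the optimal successor of each of its points, for example the whole space. This convention is implicit in [8], where the induction hypothesis is applied at the optimal successor.

## III. Trajectory-Based Analysis of Policy Iteration

In this section, we first recall the exact algorithm, which motivates the error condition. We then prove the bound for every sequence that satisfies this condition.

### A. Policy Iteration Without Errors

Starting from an admissible policy $\mu_0$, the exact algorithm chooses $\mu_i(x)\in\arg\min_uQ^{\mu_{i-1}}(x,u)$, assumed to exist, and evaluates $Q^{\mu_i}$. Its iterates satisfy the classical inequality
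$$Q^{\mu_i}\le TQ^{\mu_{i-1}}. \tag{4}$$
To see this, put $(T_\mu Q)(z)=U(z)+\gamma Q(f(z),\mu(f(z)))$. Then $T_{\mu_i}Q^{\mu_{i-1}}=TQ^{\mu_{i-1}}\le Q^{\mu_{i-1}}$, so monotonicity gives $T_{\mu_i}^{\,j}Q^{\mu_{i-1}}\le TQ^{\mu_{i-1}}$ for all $j\ge1$. The left side dominates the sum of the first $j$ terms of the series for $Q^{\mu_i}$, and (4) follows. We use (4) only in Corollary 2.

The following condition is Assumption 1 of [8].

*Assumption 1:* For some $0<\lambda<\infty$ and all $z\in Z$,
$$Q^*(z^+)=\min_vQ^*(f(z),v)\le\lambda U(z).$$

### B. Error Bound Under Relative Approximation Errors

Let $\hat Q_i$ be the real-valued approximate Q-function at iteration $i$. The errors of policy evaluation and policy improvement are described by constants $0<\underline\epsilon\le1\le\bar\epsilon<\infty$ such that
$$\underline\epsilon\,Q^*\le\hat Q_i\le\bar\epsilon\,T\hat Q_{i-1},\qquad i\ge1 . \tag{5}$$
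This is the hypothesis [8, (38)], in which $\hat Q_i$ and $T\hat Q_{i-1}$ are written $\hat Q^{\hat\mu_i}$ and $Q_1^{\hat\mu_i}$. In [8], the iteration starts from $Q^{\mu_0}\le\beta Q^*$. We allow any $\hat Q_0$ with this upper bound.

*Theorem 1:* Suppose that Assumption 1 and (5) hold and that $\hat Q_0\le\beta Q^*$ with $1\le\beta<\infty$. Put $r=\bar\epsilon\lambda/(1+\lambda)$. Then, for $i\ge1$,
$$\underline\epsilon\,Q^*\le\hat Q_i\le\Bigl[1+(\bar\epsilon-1)\sum_{k=0}^{i-1}r^k+(\beta-1)r^i\Bigr]Q^*. \tag{6}$$
In particular, for $i\ge0$,
$$\underline\epsilon\,Q^*\le\hat Q_{i+1}\le\bar\epsilon\Bigl[1+\sum_{j=1}^{i}\frac{\lambda^j\bar\epsilon^{\,j-1}(\bar\epsilon-1)}{(\lambda+1)^j}+\frac{\lambda^i\bar\epsilon^{\,i}(\beta-1)}{(\lambda+1)^i}\Bigr]Q^*. \tag{7}$$
If $\bar\epsilon<1+1/\lambda$, then $r<1$ and the bracket in (6) equals $c+(\beta-c)r^i$, where $c=\bar\epsilon/(1+\lambda-\bar\epsilon\lambda)$. Consequently,
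$$\underline\epsilon\,Q^*\le\liminf_{i\to\infty}\hat Q_i\le\limsup_{i\to\infty}\hat Q_i\le\frac{\bar\epsilon}{1+\lambda-\bar\epsilon\lambda}\,Q^*. \tag{8}$$

*Proof:* The lower bounds are part of (5). For the upper bounds, fix $i\ge1$ and $z_0\in Z$, and follow the optimal trajectory $z_{k+1}=z_k^+$. For $0\le k\le i$, define the remaining cost and the error
$$q_k=\gamma^kQ^*(z_k),\qquad e_k=\gamma^k(\hat Q_{i-k}-Q^*)(z_k).$$
By (2), $\gamma^kU(z_k)=q_k-q_{k+1}$. Hence, for $k<i$, Assumption 1 with $\gamma\le1$, and (5) with (3), give respectively
$$q_{k+1}\le\lambda(q_k-q_{k+1}), \tag{9}$$
$$q_k+e_k\le\bar\epsilon\,(q_k+e_{k+1}). \tag{10}$$
Multiply (10) by $\bar\epsilon^{\,k}$ and sum over $k<i$. The errors telescope, and $e_i\le(\beta-1)q_i$, so
$$e_0\le(\bar\epsilon-1)\sum_{k=0}^{i-1}\bar\epsilon^{\,k}q_k+(\beta-1)\bar\epsilon^{\,i}q_i. \tag{11}$$
By (9), $\bar\epsilon^{\,k}q_k\le r^kq_0$. Substituting this into (11) proves (6).

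The other statements are rewritings of (6). The coefficient of $Q^*$ on the right of (7) is $1+(\bar\epsilon-1)\sum_{k=0}^{i}r^k+(\beta-1)\bar\epsilon r^i$, so (7) follows from (6) at $i+1$ because $r\le\bar\epsilon$. For $r<1$, sum the geometric series in (6) and note that $1+(\bar\epsilon-1)/(1-r)=c$. ∎

*Remark 1:* Inequalities (7) and (8) are (39) and (40) of [8]. The case $\gamma=1$ is Corollary 2 there. The uniformity asserted in [8] also follows, because $\hat Q_i-cQ^*\le(\beta-c)r^iQ^*$ with constants independent of $z$. Thus the neighborhood is approached uniformly on $Z$ relative to $Q^*$, and uniformly in the absolute sense wherever $Q^*$ is bounded. Since $Q^*\le(1+\lambda)U$, this includes all compact subsets of $Z$ when $U$ is continuous.

*Remark 2:* The statement in [8] writes an ordinary limit in (8) and admits the endpoints $\bar\epsilon=1+1/\lambda$ and $\beta=\infty$. At $\bar\epsilon=1+1/\lambda$, the upper constant in (8) is infinite and there is nothing to prove. At $\beta=\infty$, the upper bound in (7) is void and (8) can fail. The ordinary limit need not exist. Section IV gives counterexamples for the last two points.

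*Remark 3:* The induction in [8] starts from $\hat Q_1\le\bar\epsilon\beta Q^*$. If only this is known about the initialization, apply (6) to the sequence $\hat Q_1,\hat Q_2,\ldots$ with $\bar\epsilon\beta$ in place of $\beta$. Since $\bar\epsilon\beta-1=(\bar\epsilon-1)+\bar\epsilon(\beta-1)$, the result is exactly (7).

*Remark 4:* Inequality (11) explains each term of the bound. The error made $k$ iterations ago is amplified by $\bar\epsilon^{\,k}$, but it is charged only on the cost $q_k$ that remains after $k$ optimal steps. The threshold $\bar\epsilon<1+1/\lambda$ says that the guaranteed decay of this cost outruns the amplification. If the factor $\gamma$ is kept in (9), the same proof gives Theorem 1 with $\gamma\lambda$ in place of $\lambda$.

Assumption 1 was not used in deriving (11). Any other decay estimate can therefore be substituted into (11), and a geometric one gives the following.

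*Corollary 1:* Suppose that (5) holds and $\hat Q_0\le\beta Q^*$ with $1\le\beta<\infty$. Suppose also that there are $C\ge1$ and $0<\sigma<1/\bar\epsilon$ such that $\gamma^kQ^*(z_k)\le C\sigma^kQ^*(z_0)$ for all $k\ge0$ along every optimal trajectory in $Z$. Then
$$\limsup_{i\to\infty}\hat Q_i\le\Bigl[1+\frac{C(\bar\epsilon-1)}{1-\bar\epsilon\sigma}\Bigr]Q^* .$$

The upper bound in (6) uses only the right half of (5), which by (4) holds for the exact algorithm with $\bar\epsilon=1$. This recovers the rate in [8, Th. 1].

*Corollary 2:* If Assumption 1 holds and $Q^{\mu_0}\le\beta Q^*$ with $1\le\beta<\infty$, then exact policy iteration satisfies
$$Q^{\mu_i}\le\Bigl[1+\frac{\beta-1}{(1+\lambda^{-1})^i}\Bigr]Q^*,\qquad i\ge1 .$$

## IV. Example Study

The two examples below are solved in closed form. Both have $\gamma=1$ and $\underline\epsilon=1$. They concern sequences that satisfy (5), rather than a particular approximation architecture.

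*Example 1:* Given $\lambda>0$, let $a=\sqrt{\lambda/(1+\lambda)}$ and
$$x_{k+1}=ax_k,\qquad U(x,u)=x^2+u^2,\qquad Z=[-1,1]\times\mathbb R .$$
Then $\mu^*=0$ and $Q^*(x,u)=(1+\lambda)x^2+u^2$. Assumption 1 holds because $Q^*(z^+)=\lambda x^2$. For an admissible $\mu_0$,
$$Q^{\mu_0}(x,u)=Q^*(x,u)+\sum_{k\ge1}\mu_0(a^kx)^2 .$$

Take $\hat Q_0=Q^{\mu_0}$ and $\hat Q_i=\bar\epsilon\,T\hat Q_{i-1}$. This sequence satisfies (5), since $T$ is monotone and $TQ^*=Q^*$. Each $\hat Q_i$ is a function of $x$ plus a positive multiple of $u^2$, so it is minimized at $u=0$. For $z_0=(x,0)$, both (9) and (10) are therefore equalities, and
$$\hat Q_i(x,0)=\Bigl[1+(\bar\epsilon-1)\sum_{k=0}^{i-1}r^k\Bigr]Q^*(x,0)+\bar\epsilon^{\,i}\sum_{k>i}\mu_0(a^kx)^2 . \tag{12}$$
We draw three conclusions.

1) *The bound is attained.* For $\mu_0(x)=\kappa x$, we may take $\beta=1+\kappa^2a^2$, and the last term of (12) is $(\beta-1)r^iQ^*(x,0)$. The upper bound in (6) is then an equality at $(x,0)$ for every $i$. In particular, $\hat Q_i(x,0)\to\infty$ for $x\ne0$ when $\bar\epsilon\ge1+1/\lambda$.

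2) *The constant $\beta$ must be finite.* The policy $\mu_0(x)=\sqrt{|x|}$ is admissible but admits no finite $\beta$. The last term of (12) is $(\bar\epsilon a)^i\,a|x|/(1-a)$. It diverges for $x\ne0$ whenever $1/a<\bar\epsilon<1/a^2=1+1/\lambda$, so (8) fails.

3) *The limit need not exist.* With $\mu_0=0$ and $\bar\epsilon>1$, take instead $\hat Q_i=Q^*$ for even $i$ and $\hat Q_i=\bar\epsilon Q^*$ for odd $i$. Since $T\hat Q_{i-1}\ge Q^*$, this oscillating sequence satisfies (5).

*Example 2:* On the whole space, consider
$$f(x,u)=(Mx_2,\,0),\qquad U(x,u)=x_1^2+x_2^2+u^2,\qquad M>0 .$$
Here $\mu^*=0$ and $Q^*(z^+)=M^2x_2^2$. The least constant in Assumption 1 is $\lambda=M^2$, so (8) requires $\bar\epsilon<1+M^{-2}$. However, $q_1\le q_0$ and $q_k=0$ for $k\ge2$. Under (5) and with $\beta<\infty$, inequality (11) thus gives
$$\hat Q_i\le\bar\epsilon^{\,2}Q^*,\qquad i\ge2,$$
for every $\bar\epsilon\ge1$ and every $M$. The intermediate inequality (11) can therefore be much stronger than the theorem derived from it.

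## V. Conclusion

We proved the Q-function error bound of [8] by summing the error condition along one optimal trajectory. The proof uses only the Bellman equation and the hypotheses of the theorem, and it treats discounted and undiscounted problems together. It gives a slightly stronger finite-iteration bound, which is attained in the undiscounted case. It also shows that the assumption relating the optimal cost to the utility is needed only to make the remaining optimal cost decay geometrically.
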